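\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\tp}{\mathrm{top}}
\newcommand{\price}{\mathrm{price}}

\title{Revenue Guarantees via Hiding Random Attributes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An item described by $k$ attributes is sold in a second-price auction, and the
auctioneer may hide attributes to increase competition. Guo and Deligkas asked
how much revenue is lost by using only this kind of concealment. We study the
question when the attributes are independent or weakly dependent, no attribute
value is rare, and no bidder's value exceeds $H$ times the revenue of the optimal
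unrestricted signaling scheme. We show that hiding a random set of attributes
earns that revenue up to a factor $O(\log k\cdot\log(H\log k))$, for any number
of bidders. The scheme uses no information about the valuations or the prior. For
uniform binary attributes and $20\le H\le 2^{\sqrt k}$, we show that this factor
is optimal up to a constant among attribute hiding schemes chosen without knowing
the valuations. We also show that an auctioneer who knows the valuations can lose
a factor $\Omega(\log k)$, already for $H=20$. So for uniform binary attributes
and constant $H\ge20$, the worst-case cost of being limited to attribute hiding
is $(\log k)^{1+o(1)}$.
\end{abstract}

\section{Introduction}

A website that describes its visitors in detail lets each advertiser bid on
exactly the visitors he wants. This is good for welfare \cite{EKW}, but it can
leave an impression with only one interested advertiser, who then pays nothing in
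a second-price auction. The website can restore competition by saying less.
Ghosh, Nazerzadeh and Sundararajan \cite{GNS} proposed {\em clustering} the
possible impressions into bundles. Emek et al.\ \cite{Emek} and Bro Miltersen and
Sheffet \cite{MS} allowed arbitrary randomized {\em signaling}, and computed the
optimal scheme by linear programming when the valuations are known.

Guo and Deligkas \cite{GD} pointed out that such schemes may pool impressions
that have nothing in common. They proposed {\em attribute hiding} instead. For
example, if an impression is (Mobile, Evening, Returning visitor), the website
may announce (Mobile, ?, Returning visitor). They proved that the optimal
attribute hiding scheme is NP-hard to compute, gave a dynamic program for the
best tree-structured scheme, and evaluated it by simulation. They asked which
revenue guarantees efficient schemes can offer, and how much is lost by excluding
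all other bundles. For the second question they gave an example where the loss
approaches a factor of $2$.

There is a further difficulty. The dynamic program needs every bidder's value for
every combination of attributes. A website does not know these values, and with
hundreds of attributes it could not even list them.

In this paper, we show that for a broad class of instances the website does not
need them. Consider the following rule for an item with $k$ attributes.
\begin{quote}
With probability $1/2$, hide nothing. Otherwise, draw $h\in\{1,\ldots,k\}$ with
probability proportional to $1/h$, and hide $h$ attributes chosen uniformly at
random.
\end{quote}
We compare it with $\OPT$, the revenue of the best signaling scheme designed with
full knowledge of the valuations. Suppose that no value exceeds $H\cdot\OPT$.
Apart from this, the valuations are arbitrary functions of the attributes, and
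the number of bidders is arbitrary. For uniform binary attributes, our results
are as follows.

\begin{itemize}
\item There are instances with $H=20$ on which every attribute hiding scheme
loses a factor $\Omega(\log k)$, even compared to clustering
(Theorem~\ref{thm:informed}).
\item The rule above loses a factor of at most $O(\log k\cdot\log(H\log k))$
(Theorem~\ref{thm:main}). It also keeps half of the optimal welfare.
\item If the valuations are given by campaigns that each target at most $w$
attributes, then a variant of the rule achieves the same bound with $w$ in place
of $k$ (Theorem~\ref{thm:width}). For constant $w$ and $H$, this is a constant
fraction of $\OPT$.
\item For $20\le H\le2^{\sqrt k}$, every randomized attribute hiding scheme
chosen without knowing the valuations loses a factor
$\Omega(\log k\cdot\log(H\log k))$ on some instance
(Theorem~\ref{thm:oblivious}).
\end{itemize}

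The two positive results extend to non-binary and weakly dependent attributes,
provided that no attribute value is rare. They also extend to private valuations
that are arbitrarily correlated across bidders.

Thus, for constant $H\ge20$, the loss is unbounded but grows very slowly. In
terms of the number $m=2^k$ of possible impressions, it is
$(\log\log m)^{1+o(1)}$. Knowing the valuations and solving the NP-hard problem
exactly would improve the worst-case ratio by a factor of at most
$O(\log\log k)$. We do not determine whether it improves the ratio by more than a
constant. Some assumptions are necessary for these conclusions: if either the
bound on the values or the exclusion of rare attribute values is dropped, then
the loss can be $\Omega(k)$ (Section~\ref{sec:imp}).

The idea behind the guarantee is to reveal the attributes one by one, in random
order. In a thin market, all bids are small at the start, and exactly one is
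large at the end. We show that this change cannot happen quickly. While $h$
attributes remain hidden, a bid that is not tiny needs nearly $h$ steps to change
by a constant factor. This divides the process into slightly more than $\log k$
windows. The main step is to show that the gain in welfare during a window is at
most a constant times the revenue at its end, up to a small additive error,
however many bidders there are.

Several other papers study limits on what the auctioneer can say or know. Dughmi,
Immorlica and Roth \cite{DIR} consider constrained sets of signals, and Dughmi et
al.\ \cite{DIOT} consider maximizing welfare when few features can be announced.
Hummel and McAfee \cite{HM} compare revealing everything with revealing nothing.
Cheng et al.\ \cite{Cheng} give an additive approximation scheme for unrestricted
signaling with a known distribution of valuations. Closest in motivation are
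Badanidiyuru, Bhawalkar and Xu \cite{BBX}, who allow exponentially many
impressions. They obtain an additive approximation for known valuations in
$[0,1]$, and a constant factor in a Bayesian retargeting model under hazard rate
and balance conditions. Their schemes use information about the bidders, and are
not attribute hiding schemes.

Two of our tools are borrowed. Revealing coordinates in random order, and
controlling the resulting martingale with the level-one inequality \cite{Tal}, is
a method from the analysis of Boolean functions; see Eldan, Wigderson and Wu
\cite{EWW}. Our treatment of dependent attributes follows the martingale approach
to concentration in \cite{CCKR,KR}.

\section{Model Description}

We use the model of \cite{GD}. The item has $k$ attributes, and attribute $j$
takes one of $C_j\ge2$ values. The set of {\em instantiations} is
\[\Omega=\{0,\ldots,C_1-1\}\times\cdots\times\{0,\ldots,C_k-1\},\]
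and $m=|\Omega|$. The actual instantiation $\omega$ is drawn from a prior $\pi$
and is seen only by the auctioneer. There are $n\ge2$ bidders. Bidder $i$ has
value $u_i(\omega)\ge0$.\footnote{The valuations in \cite{GD} include the
probabilities. In that notation, $v_i(\omega)=\pi(\omega)u_i(\omega)$ and
$2(b)=\pi(b)\price(b)$.}

A {\em natural bundle} $b$ fixes the values of some attributes and leaves the
others {\em hidden}. We identify it with the set of instantiations that match it.
If $j$ is hidden in $b$, then $b|_j^a$ is the bundle obtained by also fixing
attribute $j$ to $a$. When $b$ is announced, it is a dominant strategy for bidder
$i$ to bid
\[u_i(b)=\E[u_i(\omega)\mid\omega\in b].\]
We write $\tp(b)$ and $\price(b)$ for the highest and second highest bids.

\begin{definition}
An {\em attribute hiding scheme} is a partition of $\Omega$ into natural bundles.
Its revenue is $\sum_b\pi(b)\price(b)$ and its welfare is $\sum_b\pi(b)\tp(b)$. A
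{\em randomized} scheme publicly draws such a partition, independently of
$\omega$. It is {\em oblivious} if the distribution of the partition does not
depend on the valuations.
\end{definition}

A {\em clustering} is a partition of $\Omega$ into arbitrary sets. A {\em
signaling scheme} announces an arbitrary randomized function of $\omega$, and the
bidders bid their conditional expected values. Let $\OPT$ be the optimal revenue
of a signaling scheme. It is at least the revenue of any clustering, and hence of
any attribute hiding scheme. We consider instances with $\OPT>0$.

\begin{definition}
For $H\ge1$, an instance is {\em $H$-bounded} if $u_i(\omega)\le H\cdot\OPT$ for
all $i$ and $\omega$.
\end{definition}

Next we measure the dependence among attributes. For $j\ne l$, let $I_{jl}$ be
the largest total variation distance between the laws of attribute $l$ given
$b|_j^a$ and given $b|_j^{a'}$. The maximum is over all values $a,a'$ and all
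natural bundles $b$ that hide both $j$ and $l$. Let $I_{jj}=1$.

\begin{definition}
For $\lambda>0$, a prior with full support is {\em $(\lambda,\eta)$-mixing} if
\begin{itemize}
\item conditioned on any natural bundle, each value of each hidden attribute has
probability at least $\lambda$, and
\item the matrix $I$ has spectral norm at most $\eta$.
\end{itemize}
\end{definition}

Necessarily $\lambda\le1/2$ and $\eta\ge1$. Independent attributes have $\eta=1$.
If the attributes form independent groups of size at most $g$, then we can take
$\eta=g$. By {\em uniform binary attributes} we mean the uniform prior on
$\{0,1\}^k$, which is $(1/2,1)$-mixing.

\section{Impossibility Result}
\label{sec:imp}

In this section, the auctioneer knows the valuations and has unlimited computing
power. We begin with an example that explains our assumptions.

Let the attributes be independent and binary, each equal to $1$ with probability
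$\lambda\le1/2$. Bidder $j$ has value $1$ for the $j$-th unit vector, and value
$0$ elsewhere. Each unit vector has probability $q=\lambda(1-\lambda)^{k-1}$, so
clustering them in pairs earns $\lfloor k/2\rfloor q$. A natural bundle that
contains two unit vectors also contains the zero vector. So an attribute hiding
scheme has at most one bundle with a positive price, and earns at most $q$. The
loss is $\Omega(k)$. For $\lambda=1/2$ the prior is uniform, but $H$ is
exponential in $k$. For $\lambda=1/k$ we have $H=O(1)$, but some attribute values
are rare.

We now show that the loss remains unbounded when neither problem is present. Our
constructions use values in $\{0,1\}$, with each instantiation valued by at most
one bidder, its {\em owner}. Suppose that the prior is uniform, a fraction
$\alpha$ of the instantiations have an owner, and no bidder owns more than a
fraction $\beta$. Pair up instantiations with different owners for as long as
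possible. The owned instantiations left over belong to a single bidder, and each
pair earns $1/m$. Hence
\begin{equation}\label{eq:pair}
\text{some clustering earns at least }(\alpha-\beta)/2.
\end{equation}

\begin{theorem}\label{thm:informed}
For all large $k$, there is an instance with $k$ uniform binary attributes and
values in $\{0,1\}$ in which some clustering earns at least $1/20$, while every
natural bundle has price $O(1/\log k)$. The instance is therefore $20$-bounded,
and every attribute hiding scheme earns $O(\OPT/\log k)$.
\end{theorem}

\begin{proof}
The values will depend only on the number of attributes equal to $1$. Each bidder
wants a periodic set of such numbers, and the periods are very different.

Let $n=\lfloor(\log_2k)/17\rfloor$, $\epsilon=1/(4n)$, and $P_s=4n\cdot256^s$ for
$1\le s\le n$. For large $k$ we have $n\ge50$ and $P_n^2\le k$. Define
\begin{align*}
T_s&=\{z\in\mathbb{Z}: (z\bmod P_s)<\epsilon P_s\},\\
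A_s&=\{z\in T_s:\mathrm{dist}(z,T_t)\ge\sqrt{P_sP_t}\text{ for all }s<t\le n\}.
\end{align*}
All these sets have period $P_n$. For $s<t$, the distance between $A_s$ and $A_t$
is at least $\sqrt{P_sP_t}$. In particular, they are disjoint.

We first check that $A_s$ contains at least half of $T_s$. In each period of
length $P_t$, the condition for $t$ excludes an interval of
$J\le\epsilon P_t+2\sqrt{P_sP_t}$ integers. This interval contains at most
$\epsilon(J+P_s)$ elements of $T_s$, out of $\epsilon P_t$ in the period. So the
excluded fraction of $T_s$ is at most
\[\sum_{s<t\le n}\left(\epsilon+2\cdot16^{s-t}+256^{s-t}\right)
\le\frac14+\frac2{15}+\frac1{255}<\frac12.\]
Thus $\bigcup_sA_s$ has density at least $n\epsilon/2=1/8$. By averaging over
$y\in\{0,\ldots,P_n-1\}$, we can fix $y$ so that $Z(\omega)=y+\sum_j\omega_j$
lies in this union with probability at least $1/8$. Let bidder $s$ own the
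instantiations with $Z(\omega)\in A_s$.

Consider a natural bundle with $h$ hidden attributes, and let
$\sigma=\sqrt{h+1}$. Conditioned on the bundle, $Z$ is a shifted binomial
variable. Its mass function $f$ is unimodal, with a mode $z_0$ within $1/2$ of
the mean. Hence $\E|Z-z_0|\le\sigma/2$. For all $z$,
\begin{equation}\label{eq:binom}
f(z)\le1/\sigma\qquad\text{and}\qquad f(z)(z-z_0)^2\le\sigma.
\end{equation}
The first inequality is the standard bound on the central binomial coefficient.
For the second, let $r=|z-z_0|$. Unimodality gives
$f(z)(1+2+\cdots+r)\le\E|Z-z_0|$.

Call bidder $s$ {\em exposed} if $f(z)>2/P_s$ for some $z\in A_s$. We claim that
a bidder $s$ who is not exposed bids at most $5\epsilon$. Consider the elements
of $A_s$ in one residue class modulo $P_s$. The nearest one on each side of $z_0$
has mass at most $2/P_s$ (count $z_0$ itself on the right side). Each other
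element has mass at most the average mass of the $P_s$ consecutive integers that
start at it and extend toward $z_0$. These blocks of integers are disjoint. So
the elements in the class have total mass at most $5/P_s$. Since $A_s$ meets at
most $\epsilon P_s$ classes, the claim follows.

Next, at most one bidder is exposed. Suppose that $s<t$ are both exposed, with
witnesses $z\in A_s$ and $z'\in A_t$. By \eqref{eq:binom}, $\sigma<P_s/2$, and
then
\[(z-z_0)^2<\frac{\sigma P_s}2<\frac{P_s^2}4,\qquad
(z'-z_0)^2<\frac{\sigma P_t}2<\frac{P_sP_t}4.\]
This gives $|z-z'|<\sqrt{P_sP_t}$, a contradiction. So every natural bundle has
price at most $5\epsilon=O(1/\log k)$.

Finally, when all attributes are hidden, $\sigma>P_n$ and nobody is exposed. So
no bidder owns more than a fraction $5\epsilon$ of the instantiations. By
\eqref{eq:pair}, some clustering earns at least $1/16-5/(8n)\ge1/20$.
\end{proof}

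\section{Random Attribute Hiding Schemes}

In this section, we show that an oblivious scheme nearly matches
Theorem~\ref{thm:informed}. Throughout, the prior is $(\lambda,\eta)$-mixing, and
the values are scaled to lie in $[0,1]$.

Let $R_h$ and $W_h$ be the expected revenue and welfare when a uniformly random
set of $h$ attributes is hidden. Thus $W_0$ is the optimal welfare, and
$W_k=\max_i\E[u_i(\omega)]$. For an integer $0\le s\le k$, let
\[\Lambda_s=\sum_{s/2<h\le k}\frac1h\ \ge\ \frac12.\]

\begin{definition}
The scheme $\mathrm{RH}(s)$ first chooses a number $h$. With probability $1/2$ it
takes $h=s$. Otherwise it draws an integer $h\in(s/2,k]$ with probability
$1/(h\Lambda_s)$. It then hides a uniformly random set of $h$ attributes.
\end{definition}

The rule in the introduction is $\mathrm{RH}(0)$. The revenue of $\mathrm{RH}(s)$
is
\[\Rev_s=\frac{R_s}2+\frac1{2\Lambda_s}\sum_{s/2<h\le k}\frac{R_h}h.\]

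We analyze all values of $h$ together. Draw $\omega$ from $\pi$, and reveal its
attributes in an independent, uniformly random order. Let $b_h$ be the natural
bundle reached when $h$ attributes are still hidden. The process runs through
$b_k,b_{k-1},\ldots,b_0$, so $h$ {\em decreases} over time. We have
$R_h=\E[\price(b_h)]$ and $W_h=\E[\tp(b_h)]$. Every bid $u_i(b_h)$ is a
martingale, and so $W_{h-1}\ge W_h$ by convexity of the maximum.

Our first step is to bound $\OPT$ by the optimal welfare without one bidder, a
benchmark also used in \cite{MS}. Let $i^*$ maximize $\E[u_i(\omega)]$, and let
\[B_h=\E\Big[\max_{i\ne i^*}u_i(b_h)\Big].\]

\begin{prop}\label{prop:bench}
We have $\OPT\le B_0$, and $B_h\le R_h+W_h-W_k$ for every $h$.
\end{prop}

\begin{proof}
After any signal, one of the two highest bidders differs from $i^*$. So the price
is at most the conditional expectation of $\max_{i\ne i^*}u_i(\omega)$. This
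proves the first claim. For the second, take expectations in
\[\max_{i\ne i^*}u_i(b_h)+u_{i^*}(b_h)\le\tp(b_h)+\price(b_h).\qedhere\]
\end{proof}

It remains to bound the welfare gained by revealing attributes in terms of the
revenues along the way. The next proposition limits how fast a single bid can
move. It is a form of the level-one inequality, which we prove in the generality
that we need.

\begin{prop}\label{prop:step}
Let $h\ge1$, condition on the process up to $b_h$, and let $x=u_i(b_h)$. Then
$u_i(b_{h-1})\le x/\lambda$. If $x>0$, then also
\[\E\big[(u_i(b_{h-1})-x)^2\big]\le\frac{\eta^2}{\lambda h}\,x^2\ln\frac1x.\]
\end{prop}

\begin{proof}
A zero bid stays zero, so assume $x>0$. Let $\nu$ be the prior conditioned on
$b_h$, and let $\mu(\omega)=\nu(\omega)u_i(\omega)/x$. Then $\mu$ is a
probability distribution, and $\mu\le\nu/x$. Let $\mu_j$ and $\nu_j$ be the
marginals of attribute $j$. For hidden $j$,
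\[u_i(b_h|_j^a)=x\,\mu_j(a)/\nu_j(a)\le x/\lambda.\]

Let $\delta_j$ be the total variation distance between $\mu_j$ and $\nu_j$, which
is zero if $j$ is not hidden. The positive and negative parts of $\mu_j-\nu_j$
each have mass $\delta_j$. So the expectation in the statement equals
\begin{equation}\label{eq:chi}
\frac{x^2}h\sum_{j\text{ hidden}}\sum_a\frac{(\mu_j(a)-\nu_j(a))^2}{\nu_j(a)}
\le\frac{2x^2}{\lambda h}\|\delta\|_2^2.
\end{equation}

Choose sets $E_j$ with $\mu_j(E_j)-\nu_j(E_j)=\delta_j$, and let
\[F(\omega)=\sum_j\delta_j\big(\mathbf{1}[\omega_j\in E_j]-\nu_j(E_j)\big).\]
Then $\E_\nu F=0$ and $\E_\mu F=\|\delta\|_2^2$. Under $\nu$, reveal the hidden
attributes in a fixed order. When $j$ is revealed, the possible values of the
conditional expectation of $F$ lie in an interval of length
$\sum_lI_{jl}\delta_l$. Applying Hoeffding's lemma at each step gives
\[\E_\nu e^{tF}\le e^{t^2\|I\delta\|_2^2/8}\le e^{t^2\eta^2\|\delta\|_2^2/8}.\]
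By Jensen's inequality and $\mu\le\nu/x$,
\[t\|\delta\|_2^2\le\ln\E_\mu e^{tF}\le\ln\frac1x+\frac{t^2\eta^2}8\|\delta\|_2^2.\]
With $t=4/\eta^2$, we get $2\|\delta\|_2^2\le\eta^2\ln(1/x)$. Substitute this
into \eqref{eq:chi}.
\end{proof}

Fix $0<\epsilon<1$, to be chosen later, and let
\[\ell=\left\lceil\frac{17\eta^2}{\lambda}\ln\frac2\epsilon\right\rceil,
\qquad\gamma_h=\frac{\ell}{17h}.\]
By Proposition~\ref{prop:step}, the next step of a bid $x=u_i(b_h)\ge\epsilon/2$
has variance at most $\gamma_hx^2$. Call an integer interval $[a,c]$ a {\em
window} if $1\le a\le c\le k$ and $c-a\le a/\ell$. The process enters the window
at $b_c$ and leaves it at $b_a$. In a window,
\begin{equation}\label{eq:window}
\sum_{a<h\le c}\gamma_h\le\frac1{17}.
\end{equation}
We show that competition arising anywhere in a window is likely to last until its
end.

\begin{prop}\label{prop:persist}
Let $[a,c]$ be a window, and let
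$M=\max\{\epsilon,\max_{a\le h\le c}\price(b_h)\}$. Then
$\E[M]\le\epsilon+4R_a$.
\end{prop}

\begin{proof}
Fix $t>\epsilon$. Condition on the process up to the first time in the window at
which the price is at least $t$, if there is such a time. Consider either of the
two highest bidders at that time, and let $x\ge t$ be his bid. Follow his bid
until it falls below $t/2$ or the process reaches $b_a$. Let $Y$ be its value
when we stop.

Optional stopping gives $\E[Y]=x$. Before we stop, the bid is at least
$\epsilon/2$. So the step from $h$ to $h-1$ multiplies the second moment of the
stopped bid by at most $1+\gamma_h$. By \eqref{eq:window},
\[\E[Y^2]\le e^{1/17}x^2\le\tfrac{17}{16}x^2.\]
Chebyshev's inequality gives $\Pr[Y<t/2]\le1/4$. Hence, with probability at least
$1/2$, both bidders bid at least $t/2$ at $b_a$. We conclude that
\[\Pr[M\ge t]\le2\Pr[\price(b_a)\ge t/2].\]
Integrating over $t>\epsilon$ completes the proof.
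\end{proof}

The next proposition is the main step. Although each bid moves little in a
window, there may be so many bidders that some of them move a lot, and we cannot
afford a sum over all of them. We use a potential that ignores the bids below a
threshold, and we raise the threshold along with the price. Then only one bidder
contributes at each step.

\begin{prop}\label{prop:window}
For every window $[a,c]$,
\[W_a-W_c\le\frac{12}\lambda(R_a+\epsilon).\]
\end{prop}

\begin{proof}
For $\theta>0$, define
\[\psi_\theta(x)=\begin{cases}0&\text{if }0\le x\le\theta,\\
(x-\theta)^2/x&\text{if }x>\theta.\end{cases}\]
This function is differentiable in $x$ and nonincreasing in $\theta$, and
$x-2\theta\le\psi_\theta(x)\le x$. We claim that for $x>0$ and $y\ge0$,
\begin{equation}\label{eq:taylor}
\psi_\theta(y)-\psi_\theta(x)-\psi_\theta'(x)(y-x)\le2\theta\,\frac{(y-x)^2}{x^2}.
\end{equation}
By scaling, it suffices to check this for $\theta=1$. There are three cases.
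\begin{itemize}
\item If $x\le1$, the left side is $\psi_1(y)\le(y-x)^2\le(y-x)^2/x^2$.
\item If $x>1$ and $y\ge1$, the left side equals $(y-x)^2/(x^2y)$.
\item If $x=1+\alpha$ and $y=1-\beta$, with $\alpha>0$ and $0<\beta\le1$, then
$x^2$ times the left side equals $\alpha^2+\beta(\alpha^2+2\alpha)$. This is at
most $2(\alpha+\beta)^2$.
\end{itemize}

For $a\le h\le c$, define the threshold and the potential by
\[\theta_h=\frac1\lambda\max\Big\{\epsilon,\max_{h\le h'\le c}\price(b_{h'})\Big\},
\qquad\Psi_h=\sum_i\psi_{\theta_h}(u_i(b_h)).\]
The threshold is determined by the process up to $b_h$. It only rises over time,
and it ends at $\theta_a=M/\lambda$.

Condition on the process up to $b_h$, where $h>a$. First take the step to
$b_{h-1}$ with the threshold held at $\theta_h$. By Proposition~\ref{prop:step},
a bid of at most $\lambda\theta_h$ is at most $\theta_h$ after the step. So its
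term in the potential is zero both before and after. At most one bid exceeds
$\lambda\theta_h$, and such a bid exceeds $\epsilon$. Its increment has mean
zero, so by \eqref{eq:taylor} its term increases by at most $2\theta_h\gamma_h$
in expectation. Raising the threshold to $\theta_{h-1}$ afterward cannot increase
the potential. Summing over the window and using \eqref{eq:window}, we get
\[\E[\Psi_a]\le\E[\Psi_c]+\frac{2}{17\lambda}\E[M].\]

Only the highest bidder can contribute to $\Psi_c$, so $\Psi_c\le\tp(b_c)$. Also,
$\Psi_a\ge\tp(b_a)-2M/\lambda$. Therefore $W_a-W_c\le3\E[M]/\lambda$, and
Proposition~\ref{prop:persist} gives the result.
\end{proof}

We now add up the windows.

\begin{prop}\label{prop:sum}
Let $0\le s\le k$ and $K_s=\eta^2\Lambda_s/\lambda^2$. For all valuations in
$[0,1]$ and every $H\ge1$,
\[B_s\le O\big(K_s\log(HK_s)\big)\cdot\Rev_s+\frac1{4H},\]
where the implied constant is absolute.
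\end{prop}

\begin{proof}
Let $g_h=W_{h-1}-W_h\ge0$, so that $W_s-W_k=\sum_{s<h\le k}g_h$.

First let $h\le\ell$. If $i$ is a highest bidder at $b_h$, then
Proposition~\ref{prop:step} gives
$\tp(b_{h-1})\le u_i(b_{h-1})+\price(b_h)/\lambda$. Hence
\[g_h\le\frac{R_h}\lambda\le\frac\ell\lambda\cdot\frac{R_h}h.\]

Now let $h>\max\{s,\ell\}$, and let $q=\lfloor h/(\ell+1)\rfloor\ge h/(4\ell)$.
Write $c(a)=\min\{k,a+\lfloor a/\ell\rfloor\}$. Each $a\in\{h-q,\ldots,h-1\}$
satisfies $a\ge\ell q$, and therefore $a<h\le c(a)$. These $q$ numbers all exceed
$s/2$, and their reciprocals sum to at least $1/(4\ell)$. So
\[\sum_{h>\max\{s,\ell\}}g_h
\le4\ell\sum_{s/2<a\le k}\frac{W_a-W_{c(a)}}a
\le\frac{48\ell}\lambda\sum_{s/2<a\le k}\frac{R_a+\epsilon}a,\]
by Proposition~\ref{prop:window}. Combining the two ranges with
Proposition~\ref{prop:bench},
\[B_s\le R_s+\frac{49\ell}\lambda\sum_{s/2<a\le k}\frac{R_a+\epsilon}a
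\le\frac{98\ell\Lambda_s}\lambda(\Rev_s+\epsilon).\]
Since $\ell\le18\eta^2\lambda^{-1}\ln(2/\epsilon)$, this is at most
$1800K_s\ln(2/\epsilon)(\Rev_s+\epsilon)$.

Note that $K_s\ge2$, and take $\epsilon=(15000HK_s)^{-2}$. Then
$\ln(2/\epsilon)=O(\log(HK_s))$. As $\epsilon\ln(2/\epsilon)\le2\sqrt\epsilon$,
the additive term is at most $1/(4H)$.
\end{proof}

\begin{theorem}\label{thm:main}
Consider an $H$-bounded instance with a $(\lambda,\eta)$-mixing prior, and let
$K=\eta^2(1+\ln k)/\lambda^2$. The scheme $\mathrm{RH}(0)$ obtains at least half
of the optimal welfare, and its revenue is
\[\Omega\left(\frac{\OPT}{K\log(HK)}\right).\]
For constant $\lambda$ and $\eta$, it loses a factor
$O(\log k\cdot\log(H\log k))$.
\end{theorem}

\begin{proof}
The scheme hides nothing with probability $1/2$, which gives the welfare bound.
Scale the values so that the largest is $1$. Then $1/H\le\OPT\le B_0$. Apply
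Proposition~\ref{prop:sum} with $s=0$. We have $K_0\le K$, and the additive term
is at most $\OPT/4$.
\end{proof}

The scheme does not depend on $H$, $\lambda$ or $\eta$. We note three
consequences.

\begin{itemize}
\item {\em Tree-structured schemes.} Hiding a fixed set of attributes is a
tree-structured scheme in the sense of \cite{GD}. Some fixed set earns at least
$\Rev_0$. So the dynamic program of \cite{GD} satisfies the revenue bound of
Theorem~\ref{thm:main}, under the same assumptions.

\item {\em Private valuations.} Let the valuation profile be drawn from any
distribution, independently of $\omega$, with each bidder knowing his own
valuation function. Suppose that all values lie in $[0,1]$ and that
$\E[\OPT]\ge1/H$. Proposition~\ref{prop:sum} holds for each profile, so we may
average it. The theorem follows with $\E[\OPT]$ in place of $\OPT$. This
benchmark lets the signaling scheme depend on the realized valuations.

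\item {\em Other priors.} Suppose only that $\pi\le\Gamma\pi'$ pointwise, where
$\pi'$ is $(\lambda,\eta)$-mixing. Replacing $\pi$ by $\pi'$ and each $u_i$ by
$u_i\pi/\pi'$ leaves the revenue and welfare of every scheme unchanged. So the
theorem holds with $\Gamma H$ in place of $H$, and $\Gamma$ appears only inside
the logarithm.
\end{itemize}

Advertisers often describe their values through campaigns that each mention few
attributes. In this case the dependence on $k$ disappears.

\begin{definition}
A {\em campaign} is a natural bundle together with a nonnegative value. An
instance has {\em width} $w$, where $1\le w\le k$, if each bidder has a set of
campaigns, each fixing at most $w$ attributes, and his value for $\omega$ is the
largest value among his campaigns that contain $\omega$ (zero if there is none).
\end{definition}

There is no limit on the number of campaigns, and different campaigns may use
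different attributes.

\begin{theorem}\label{thm:width}
Consider an $H$-bounded instance of width $w$ with a $(\lambda,\eta)$-mixing
prior. Let $s=\lfloor k/(2w)\rfloor$ and $K=\eta^2(1+\ln(4w))/\lambda^2$. Then
$\mathrm{RH}(s)$ earns $\Omega(\OPT/(K\log(HK)))$.
\end{theorem}

\begin{proof}
Fix $\omega$ with $\max_{i\ne i^*}u_i(\omega)>0$, and choose a bidder and a
campaign that attain this maximum. With probability at least $1-ws/k\ge1/2$, all
attributes fixed by the campaign are revealed in $b_s$. Then $b_s$ is contained
in the campaign, and the bidder bids at least its value. Hence
$B_s\ge B_0/2\ge\OPT/2$.

The smallest integer above $s/2$ exceeds $k/(4w)$, so $\Lambda_s\le1+\ln(4w)$.
Scale the largest value to $1$, and apply Proposition~\ref{prop:sum}. Again the
additive term is at most $\OPT/4$.
\end{proof}

The inequality $B_s\ge\OPT/2$ holds for each valuation profile of width $w$. So
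this theorem extends to private valuations by the same averaging.

\section{Matching Bound for Oblivious Schemes}

For constant $H$, Theorems~\ref{thm:informed} and \ref{thm:main} differ by a
factor of $\log\log k$. In this section, we show that oblivious schemes cannot
avoid this factor, nor the dependence on $H$. The scheme may depend on $k$, $H$
and the number of bidders. It may use arbitrary partitions into natural bundles.

\begin{theorem}\label{thm:oblivious}
Let $k$ be large and $20\le H\le2^{\sqrt k}$. For every oblivious scheme on $k$
uniform binary attributes, there is an $H$-bounded instance with values in
$\{0,1\}$ on which it earns
\[O\left(\frac{\OPT}{\log k\cdot\log(H\log k)}\right).\]
\end{theorem}

\begin{proof}
We construct a random instance in which every fixed natural bundle has a low
expected price.

Let $r=\lfloor(\ln k)/4\rfloor$, and let $D$ be the largest positive integer with
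$rD2^{-D}\ge10/H$. Let $\epsilon=2^{-D}$ and $N=rD$. By the choice of $D$,
\[\frac{10}H\le N\epsilon<\frac{20}H\le1,\qquad
D=\Theta(\log(H\log k))=O(\sqrt k).\]

Give each attribute an independent uniform label in $[0,1]$. For $1\le s\le N$,
let $S_s$ be the set of attributes with label at most $e^{(s-N)/D}$. These sets
increase with $s$. A {\em node of level $s$} is a natural bundle that fixes
exactly the attributes in $S_s$. Nodes of different levels count as different
nodes, even if they are equal as sets.

Mark each node independently with probability $\epsilon$. For each marked node
that is not contained in a marked node of lower level, create a bidder who owns
exactly that node. The owned nodes are disjoint. Add bidders with value zero
everywhere, so that there are always exactly $m$ bidders.

We first bound the expected price of a fixed natural bundle $b$ with $h$ hidden
attributes. Let $j_s$ be the number of these attributes that lie in $S_s$.
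Exactly $2^{j_s}$ nodes of level $s$ meet $b$, and each covers a fraction
$2^{-j_s}$ of it. If an owned node covers all of $b$, then the price is zero. So
a positive price equals $2^{-j}$ for some $j\ge1$. This price requires two marked
nodes that meet $b$, both at levels with $1\le j_s\le j$. The number of nodes
that meet $b$ at such levels is
\[Y_j=\sum_{i=1}^j2^iN_i,\qquad\text{where }N_i=|\{s:j_s=i\}|.\]
Given the labels, the marks are independent. A union bound over pairs of nodes
gives
\begin{equation}\label{eq:pairs}
\E[\price(b)]\le\epsilon+\sum_{j=1}^D2^{-j}\epsilon^2\,\E[Y_j^2],
\end{equation}
where the first term accounts for prices below $2^{-D}$.

Let $V_1<\cdots<V_h$ be the labels of the hidden attributes, and let $V_{h+1}=1$.
For $i>h$ we have $N_i=0$. For $1\le i\le h$, the equality $j_s=i$ implies
$V_i\le e^{(s-N)/D}\le V_{i+1}$, so
\[N_i\le1+D\ln(V_{i+1}/V_i).\]
The ratio $V_i/V_{i+1}$ is distributed as the maximum of $i$ independent uniform
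variables. Hence $\ln(V_{i+1}/V_i)$ is exponential with rate $i$, and has second
moment $2/i^2$. It follows that $\E[N_i^2]^{1/2}\le3D/i$ for $i\le D$. By
Minkowski's inequality, for $j\le D$,
\[\E[Y_j^2]^{1/2}\le3D\sum_{i=1}^j\frac{2^i}i=O\left(\frac{D2^j}j\right).\]
Since $\sum_{j\le D}2^j/j^2=O(2^D/D^2)$, inequality \eqref{eq:pairs} becomes
\[\E[\price(b)]\le\epsilon+O(\epsilon^2D^2)\sum_{j=1}^D\frac{2^j}{j^2}=O(\epsilon).\]
The bound is uniform in $b$. An oblivious scheme chooses its partition
independently of the instance, so its expected revenue is $O(\epsilon)$.

We then bound $\OPT$ from below. Each attribute lies in $S_1$ with probability at
least $e^{-r}\ge k^{-1/4}$. So $|S_1|\ge k^{3/4}/2$ with probability $1-o(1)$.
Fix labels with this property. Since $D=O(\sqrt k)$, we have
$2^{-|S_1|}=o(\epsilon^2)$.

Let $\alpha$ be the fraction of instantiations that have an owner. Each
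instantiation lies in one node of each level, and has an owner if any of these is
marked. Therefore
\[\E[\alpha]=1-(1-\epsilon)^N\ge N\epsilon/2.\]
Moreover, $\alpha$ is the average of $2^{|S_1|}$ independent variables in
$[0,1]$, one for each node of level $1$. Its variance is thus $o(\epsilon^2)$,
and $\alpha\ge N\epsilon/4$ with probability $1-o(1)$. No bidder owns more than a
fraction $2^{-|S_1|}$ of the instantiations. By \eqref{eq:pair}, with overall
probability at least $1/2$,
\[\OPT\ge N\epsilon/10\ge1/H.\]

Conditioned on this event, the expected revenue of the scheme is still
$O(\epsilon)$. So there is an $H$-bounded instance on which the scheme loses a
factor $\Omega(N)=\Omega(\log k\cdot\log(H\log k))$.
\end{proof}

\section{Future Research}

For uniform binary attributes and $20\le H\le2^{\sqrt k}$, the best ratio of an
oblivious scheme is $\Theta(\log k\cdot\log(H\log k))$. For an auctioneer who
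knows the valuations, and constant $H\ge20$, we have only placed the ratio
between $\Omega(\log k)$ and $O(\log k\log\log k)$. One way to close this gap
might be to reveal attributes in random order and stop as soon as the price
reaches a threshold. Theorem~\ref{thm:oblivious} does not apply to that rule.

Our impossibility results compare attribute hiding with clustering and signaling.
They leave open whether, for uniform binary attributes and constant $H$, a
polynomial-time algorithm can earn a constant fraction of the revenue of the best
attribute hiding scheme. Finally, we have not determined the right dependence on
$\lambda$ and $\eta$. The example in Section~\ref{sec:imp} loses a factor of
order $1/\lambda$, while our guarantee contains a factor $1/\lambda^2$.

\end{document}
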